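Claude

*Autonomous unpublished manuscript*

UDC 519.21

# EXCEPTIONAL VALUES OF THE SMALL PARAMETER IN STOCHASTIC APPROXIMATION WITH IMPULSIVE MARKOV PERTURBATIONS

We run the continuous stochastic approximation procedure on one realization of the noise for all values of the small parameter $\varepsilon$. The switching is uniformly ergodic, and the impulses are balanced, with finite intensity and variance. The regression function satisfies Lipschitz and compactness conditions, and its averaged system is exponentially stable. The gain is $(1+t)^{-\gamma}g(t)$, with $1/2<\gamma\le1$ and $g$ between two positive constants. If the logarithm of the variation of $g$ on $[0,t]$ is $o(t^\gamma)$, then almost surely the procedure converges to the root for all $\varepsilon$ at once. When impulses are present this order is sharp: for explicit oscillating gains the procedure diverges on a residual set of $\varepsilon$ of Hausdorff dimension one. From order $t$ on it can converge to points that are not roots. For these gains and nondegenerate impulses, we compute the dimension of the set of $\varepsilon$ leading to a given stable point.

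**Key words:** *stochastic approximation procedure, Markov switching, impulsive perturbation, exceptional set, Hausdorff dimension.*

**Introduction.** The Robbins–Monro method [1] locates a root of a regression function from noisy observations. Chabanyuk and Semenyuk [2] studied its continuous version
$$du^\varepsilon(t)=a(t)\big[C(u^\varepsilon(t),x(t/\varepsilon^4))\,dt+\varepsilon\,d\eta^\varepsilon(t)\big],\qquad u^\varepsilon(t)\in\mathbb R^n,\tag{1}$$
with a Markov switching $x$ and an impulsive process $\eta^\varepsilon$. Their theorem states that $P\{u^\varepsilon(t)\to0\}=1$ for each $\varepsilon<\varepsilon_0$, under Lyapunov conditions and the requirements $\int a=\infty$, $\int a^2<\infty$.

One record of the noise can drive all the equations (1), since $\varepsilon$ only sets the speed at which the record is read and the size of the impulses. We ask whether "for each $\varepsilon$" can be moved inside the probability. In other words, may $\varepsilon$ be chosen after the noise has been seen? If not, where does the procedure go for the bad values? The answer depends on how fast the gain oscillates, which the two integral requirements do not measure.

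Recent almost sure convergence theorems, for Markovian noise [3; 4] and for noise with a finite $p$-th moment [5], treat one step-size sequence at a time. For a fixed gain, convergence is equivalent to the Kushner–Clark condition on the noise path [6; 7; 8], and Lemma 2 below is a version of that fact. It easily settles our question for $a(t)=(1+t)^{-\gamma}$. For an oscillating gain it gives an uncountable family of different conditions, of which we know no earlier study.

This exchange of quantifiers goes back to Wiener and Wintner [9]. Related exceptional sets are known for Brownian motion [10] and for dynamical random sequences [11]. Our dimension formula is of Besicovitch–Eggleston type [12], and the closest results we know concern random products of periodic functions [13] and fractional parts of powers [14]. The lower bound uses Kahane's positive martingales [15] and a truncated second moment argument as in [16].

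We replace the Lyapunov estimates of [2] by the following assumptions.

**A1.** $x(s)$ is a jump Markov process on a standard space $X$, with bounded jump rate and stationary distribution $\pi$. Its transition probabilities satisfy $\sup_x\|P_s(x,\cdot)-\pi\|_{TV}\le Ke^{-s/K}$ for some $K$.

**A2.** $C(u,x)$ is Lipschitz in $u$, uniformly in $x$. The bounded measurable functions $C(u,\cdot)/(1+|u|)$, $u\in\mathbb R^n$, form a totally bounded set in the supremum norm.

The second part of A2 is automatic if $X$ is finite, or if $C$ is affine in $u$ with bounded coefficients. Put $\widehat C(u)=\int\pi(dx)C(u,x)$ and $\tilde C=C-\widehat C$.

**Impulsive Perturbation Process.** Let $\Gamma(dv;x)$ be a kernel on $\mathbb R^n\setminus\{0\}$, and put $\bar\Gamma=\int\pi(dx)\Gamma(\cdot\,;x)$ and $b_1(x)=\int v\,\Gamma(dv;x)$.

**A3.** $\sup_x\int(1+|v|^2)\Gamma(dv;x)<\infty$, and the balance condition $\int v\,\bar\Gamma(dv)=0$ holds.

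Given the path $x$, let $(T_k,v_k)$ be the points of a Poisson process with intensity $\nu(ds,dv)=\Gamma(dv;x(s))\,ds$. Define
$$\eta^\varepsilon(t)=\varepsilon^2\sum_{T_k\le t/\varepsilon^4}v_k .$$
While the switching is in state $x$, this process has the generator $\varepsilon^{-4}\int[\varphi(w+\varepsilon^2v)-\varphi(w)]\Gamma(dv;x)$ prescribed in [2]. All the procedures (1) now live on one probability space.

**Behaviour of the Procedure for All Values of the Parameter.** Call $y\in\mathbb R^n$ *stable* if it is a globally exponentially stable equilibrium of $\dot u=\widehat C(u)-\widehat C(y)$. Every point is stable if $\widehat C$ is linear and Hurwitz, or if $-\widehat C$ is strongly monotone.

**A4.** $\widehat C(0)=0$, and $0$ is stable.

**A5.** $a(t)=a_0(t)g(t)$, where $a_0(t)=(1+t)^{-\gamma}$, $1/2<\gamma\le1$, and $g$ is Borel with $0<g_-\le g\le g_+<\infty$.

Assumptions A1–A5 hold throughout. Let $V(t)$ be the total variation of $g$ on $[0,t]$. Let $E_y$ be the random set of $\varepsilon>0$ for which $u^\varepsilon(t)\to y$ from some initial value. For stable $y$, Lemma 2 shows that convergence then holds from every initial value. Let $E_*$ be the complement of $\bigcup_yE_y$, that is, the set of $\varepsilon$ for which no solution has a finite limit.

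**Theorem 1.**

(a) For each $\varepsilon>0$, $P\{\varepsilon\in E_0\}=1$. Almost surely the complement of $E_0$ has Lebesgue measure zero.

(b) If $\log(1+V(t))=o(t^\gamma)$, or if $\bar\Gamma=0$, then $P\{E_0=(0,\infty)\}=1$.

(c) If $\log(1+V(t))=o(t)$, then almost surely $E_y=\emptyset$ for all $y\ne0$.

Part (a) is of the classical kind and is included for comparison. To show that (b) and (c) are sharp, take
$$g(t)=h\big(e^{ct^\beta}\big),\qquad c>0,\ \beta>0,\tag{2}$$
where $h$ is positive, nonconstant, Lipschitz and 1-periodic, with $\int_0^1h=1$. Then $\log V(t)\sim ct^\beta$, so Theorem 1(b) applies when $\beta<\gamma$.

**Theorem 2.** Let $g$ be given by (2) with $\beta\ge\gamma$, and let $\bar\Gamma\ne0$. Almost surely $E_*$ is residual in $(0,\infty)$ and has Hausdorff dimension one in every open interval.

Failure is also typical among continuous gains.

**Corollary.** Let $\bar\Gamma\neq0$ and $g_-<g_+$. Give $C([0,\infty),[g_-,g_+])$ the topology of locally uniform convergence. For a residual set of $g$ in this space, $E_0$ is almost surely meagre.

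To describe the false limits, put
$$L(\zeta)=\log\int_0^1e^{\zeta h(\theta)}d\theta,\qquad\Lambda(p)=\int L(\langle p,v\rangle)\,\bar\Gamma(dv),\qquad I(z)=\sup_p\{\langle p,z\rangle-\Lambda(p)\}.$$
We write $\dim$ for Hausdorff dimension, with $\dim\emptyset=0$.

**Theorem 3.** Let $g$ be given by (2) with $\beta\ge1$, and let the support of $\bar\Gamma$ span $\mathbb R^n$. Fix a stable point $y$ and an open interval $U\subset(0,\infty)$. For $\beta=1$ put
$$d(\varepsilon)=1-\frac{I(-\varepsilon\widehat C(y))}{c\,\varepsilon^4}.$$
For $\beta>1$ put $d(\varepsilon)=1$ if $I(-\varepsilon\widehat C(y))<\infty$, and $d(\varepsilon)=-\infty$ otherwise. Then almost surely
$$\dim(E_y\cap U)=\max\Big\{0,\ \sup_{\varepsilon\in U}d(\varepsilon)\Big\}.$$
If $d<0$ throughout $U$, then almost surely $E_y\cap U=\emptyset$.

For example, let $n=1$, $\widehat C(u)=-u$, $\bar\Gamma=(\delta_1+\delta_{-1})/2$ and $h(\theta)=1+\frac12\cos2\pi\theta$. Then $I$ is finite exactly on $(-\frac12,\frac12)$, and $I(z)\sim4z^2$ at zero. For $\beta=1$ and small $\varepsilon$, the dimension is positive for $|y|$ up to about $\varepsilon\sqrt c/2$. For $\beta>1$ it equals one whenever $|y|<1/(2\varepsilon)$, so decreasing $\varepsilon$ enlarges the range of false limits.

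The proofs first reduce the problem to the sums
$$S_\lambda(s)=\sum_{T_k\le s}g(\lambda T_k)v_k,\qquad\lambda=\varepsilon^4.$$
We then either control these sums by a net in $\lambda$, or construct a random measure on the values of $\lambda$ at which they are biased.

The map $\varepsilon\mapsto\lambda$ preserves null sets, category and dimension. Below, $J=[\lambda_-,\lambda_+]\subset(0,\infty)$, the exponent $\kappa\in(1/2,\gamma)$ is fixed, and $K$ denotes a constant that may change from line to line.

**Lemma 1.** Let $\varphi$ on $[0,\infty)$ and $f$ on $X$ be bounded and measurable. Almost surely, for all $\lambda>0$,
$$\int_0^t\varphi(r)\big[f(x(r/\lambda))-\pi(f)\big]dr=O(t^\kappa).$$

**Proof.** Denote the integral by $F_\lambda(t)$ and let $\lambda\in J$. By A1, the Doob martingale of $F_\lambda(N)$ along the integer times of $x$ has a bounded initial value and $O(N)$ bounded increments. Azuma's inequality gives
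$$P\{|F_\lambda(N)|>N^\kappa\}\le K\exp(-N^{2\kappa-1}/K).$$
By Borel–Cantelli, eventually $|F_\lambda(N)|\le N^\kappa$ on a net in $J$ of mesh $N^{-2}$.

For $r\le N$, the states $x(r/\lambda)$ and $x(r/\lambda')$ can differ only if $r$ lies between $\lambda\tau$ and $\lambda'\tau$ for a jump time $\tau\le N/\lambda_-$. Almost surely there are $O(N)$ such jumps. Hence $|F_\lambda(N)-F_{\lambda'}(N)|=O(N^2|\lambda-\lambda'|)$, and the bound extends to all of $J$. ∎

Doob's inequality on dyadic intervals gives the following fact.

(M) *A right-continuous martingale with $E|M(s)|^2\le K(1+s)$ is almost surely $O(s^\kappa)$.*

Together with Lemma 1 it shows that, for each Borel $\psi$ with $|\psi(v)|\le K(1+|v|)$, almost surely
$$\sum_{T_k\le s}\psi(v_k)=s\int\psi\,d\bar\Gamma+O(s^\kappa).\tag{3}$$

Call a locally bounded function $F$ *negligible* if
$$\sup_{0\le r\le t^\gamma}|F(t+r)-F(t)|=o(t^\gamma).$$
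The same bound then holds over $0\le r\le Rt^\gamma$ for each $R$, and the property survives linear changes of time. Functions of order $O(t^\kappa)$ are negligible, and negligible functions are $o(t)$.

**Lemma 2.** Almost surely the following holds for all $\varepsilon$ and $y$, with
$$Y(t)=\varepsilon^3S_\lambda(t/\lambda)+\widehat C(y)\int_0^tg(r)\,dr.$$
If $\varepsilon\in E_y$, then $Y$ is negligible. If $Y$ is negligible and $y$ is stable, then $u^\varepsilon(t)\to y$ from every initial value.

**Proof.** Apply Lemma 1 to a countable dense subset of the family in A2. By total boundedness, almost surely for all $\lambda$ and $R$,
$$\sup_u\ \sup_{t\le t'\le t+Rt^\gamma}\frac1{1+|u|}\Big|\int_t^{t'}g(r)\tilde C(u,x(r/\lambda))\,dr\Big|=o(t^\gamma).\tag{4}$$
Write (1) as
$$du=a\,[\widehat C(u)-\widehat C(y)]\,dt+a\,\tilde C(u,x(t/\lambda))\,dt+a_0\,dY.\tag{5}$$

Suppose $u\to y$. Divide (5) by $a_0$ and integrate over $(t,t']$, where $t'\le t+t^\gamma$. Integration by parts gives $\int a_0^{-1}d(u-y)=o(t^\gamma)$. The two drift terms are $o(t^\gamma)$ by A2 and (4). So $Y$ is negligible.

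Conversely, let $Y$ be negligible. Fix $R$, work on the window $[t,t+Rt^\gamma]$, and put $m=1+|u(t)|$. The integral of $a$ over the window is at most $g_+R$. Integration by parts gives $\int a_0\,dY=o(1)$ uniformly over subintervals. By Gronwall's inequality, within the window
$$|u(r)|\le Km,\qquad|u(r')-u(r)|\le Km|r'-r|t^{-\gamma}+o(1).$$

Cut the window into $N$ equal pieces and freeze $u$ on each piece. By (4) and integration by parts, the partial integrals of $a\tilde C$ are at most $(K/N+o(1))m$, with $K$ independent of $N$. They are therefore $o(m)$. If $\Phi$ is the flow of $\widehat C-\widehat C(y)$, a second use of Gronwall's inequality gives
$$|u(t')-\Phi_\tau(u(t))|=o(m),\qquad\tau=\int_t^{t'}a,$$
uniformly in the window.

At the right endpoint, $\tau\ge g_-\log(1+R/2)$ for $t\ge1$. Choose $R$ so that $|\Phi_\tau(u)-y|\le|u-y|/4$ for all such $\tau$. Along $t_{i+1}=t_i+Rt_i^\gamma$ we obtain
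$$|u(t_{i+1})-y|\le\tfrac12|u(t_i)-y|+o(1).$$
Between these times, $|u-y|\le K|u(t_i)-y|+o(1)$. Hence $u\to y$. ∎

We now prepare for the gains (2). Put $\xi_\lambda(s)=\exp(c\lambda^\beta s^\beta)$, so that $g(\lambda s)=h(\xi_\lambda(s))$. For a 1-periodic function $F$, let $\|F\|_1=\int_0^1|F|$, and let $\|F\|_A$ be the sum of the moduli of its Fourier coefficients.

**Lemma 3.** Let $0<\sigma_0<c\lambda_-^\beta$. There is $K$ with the following property. For all integers $j\ge1$, intervals $\Delta\subset[j,j+1]$, distinct $\lambda,\lambda'\in J$, and continuous 1-periodic $F,G$ of mean zero,
$$\Big|\int_\Delta F(\xi_\lambda(s))\,ds\Big|\le K\|F\|_1e^{-\sigma_0j^\beta},\tag{6}$$
$$\Big|\int_\Delta F(\xi_\lambda(s))G(\xi_{\lambda'}(s))\,ds\Big|\le K\|F\|_A\|G\|_A|\lambda-\lambda'|^{-1/2}e^{-\sigma_0j^\beta/2}.\tag{7}$$

**Proof.** On $[j,j+1]$, both $\xi_\lambda$ and $\xi_\lambda'$ equal $\exp(c\lambda^\beta j^\beta+o(j^\beta))$, uniformly in $\lambda\in J$. The derivative $\xi'_\lambda$ has at most two intervals of monotonicity. Substituting $\xi=\xi_\lambda(s)$ and integrating by parts, we get for any continuous $\Psi$
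$$\Big|\int_\Delta\Psi(\xi_\lambda(s))\,ds\Big|\le\frac K{\min_\Delta\xi_\lambda'}\ \sup_{[\xi_1,\xi_2]\subset\xi_\lambda(\Delta)}\Big|\int_{\xi_1}^{\xi_2}\Psi(\xi)\,d\xi\Big|.$$
For $\Psi=F$ the supremum is at most $\|F\|_1$, which proves (6).

For (7), assume $\lambda<\lambda'$. Then $\xi_{\lambda'}=\xi_\lambda^r$ with $r=(\lambda'/\lambda)^\beta$, and $r-1\ge|\lambda-\lambda'|/K$. After Fourier expansion it suffices to treat $\Psi(\xi)=\exp(2\pi i(m\xi+m'\xi^r))$ with integers $m,m'\neq0$. For $\xi\ge1$ we have $|(m\xi+m'\xi^r)''|\ge(r-1)/\xi$.

Van der Corput's lemma [17, Ch. VIII] bounds the integral of $e^{i\psi}$ over an interval by $K(\inf|\psi''|)^{-1/2}$, for real smooth $\psi$ and an absolute constant $K$. The supremum is thus at most $K(\max_\Delta\xi_\lambda/(r-1))^{1/2}$, and (7) follows. ∎

By (6), $\int_0^tg=t+O(1)$. So for the gains (2), the condition of Lemma 2 reads
$$S_\lambda(s)-z(\varepsilon)s\ \text{ is negligible},\qquad z(\varepsilon)=-\varepsilon\widehat C(y).\tag{8}$$

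For almost every path $x$, the interval $[j,j+1]$ splits into $O(j)$ intervals on which $x$ is constant. Fix such a path, on which the constants may now depend. Let $B\subset[1,\infty)$ be a union of intervals $[j,j+1)$. Let $F(\theta,v)$ be continuous and 1-periodic in $\theta$, with $\|F(\cdot,v)\|_1\le K(1+|v|^2)$. Summing (6) and using A3 gives
$$\int_{(B\cap[0,s])\times\mathbb R^n}\Big[F(\xi_\lambda(r),v)-\int_0^1F(\theta,v)\,d\theta\Big]\nu(dr,dv)=O(1),\tag{9}$$
uniformly in $s$ and $\lambda\in J$.

Define the densities $w_\zeta(\theta)=e^{\zeta h(\theta)-L(\zeta)}$ on $[0,1]$. They satisfy
$$\int hw_\zeta=L'(\zeta),\qquad\int w_\zeta\log w_\zeta=\zeta L'(\zeta)-L(\zeta),\qquad|\log w_\zeta|\le K|\zeta|.$$
Moreover,
$$\|w_\zeta\|_\infty+\|w_\zeta-1\|_A\le K(1+|\zeta|).\tag{10}$$
Indeed, $h$ is Lipschitz, so $w_\zeta\ge e^{-1}\|w_\zeta\|_\infty$ on an arc of length at least $1/(K(1+|\zeta|))$. This bounds $\|w_\zeta\|_\infty$, and hence $\|w_\zeta\|_2^2$, by $K(1+|\zeta|)$. Also $\|w_\zeta'\|_2\le K|\zeta|\,\|w_\zeta\|_2$. Now apply Cauchy–Schwarz separately to the frequencies below and above $1+|\zeta|$.

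Since $L'$ and $L''$ are bounded and $L''>0$, the function $\Lambda$ is convex and $C^2$, with
$$\nabla\Lambda(p)=\int vL'(\langle p,v\rangle)\,\bar\Gamma(dv).$$
We have $\Lambda(0)=0$, and the balance condition gives $\nabla\Lambda(0)=0$. Put $H(p)=\langle p,\nabla\Lambda(p)\rangle-\Lambda(p)\ge0$.

For a continuous map $p:J\to\mathbb R^n$, let $W_\lambda(s,v)=w_{\langle p(\lambda),v\rangle}(\xi_\lambda(s))$ for $s\in B$, and $W_\lambda=1$ otherwise. Define
$$Z_s(\lambda)=\prod_{T_k\le s}W_\lambda(T_k,v_k)\cdot\exp\Big(-\int_{[0,s]\times\mathbb R^n}(W_\lambda-1)\,d\nu\Big).\tag{11}$$
Given $x$, this is the density, up to time $s$, of the law $Q_\lambda$ of the Poisson process with intensity $W_\lambda\nu$. It is continuous in $\lambda$. By (9), the integral in (11) is uniformly bounded.

**Lemma 4.** Let $g$ be given by (2) with $\beta\ge\gamma$, and let $\ell(s)=|B\cap[0,s]|$. Suppose
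$$\chi:=\max_{\lambda\in J}H(p(\lambda))\cdot\limsup_{s\to\infty}\frac{\ell(s)}{s^\beta}<c\lambda_-^\beta .$$
Then almost surely the set
$$\mathcal S=\{\lambda\in J:\ S_\lambda(s)=\nabla\Lambda(p(\lambda))\,\ell(s)+O(s^\kappa)\}$$
has dimension at least $1-\chi/(c\lambda_-^\beta)$.

**Proof.** *Step 1: behaviour under $Q_\lambda$.* Apply (9) to $F=vhw_{\langle p,v\rangle}$ and $F=w_{\langle p,v\rangle}\log w_{\langle p,v\rangle}$ on $B$, and to $F=vh$ on $[1,\infty)\setminus B$. Then apply Lemma 1 with the indicators of these sets as weights. For each $\lambda$ and almost every $x$, the $Q_\lambda$-compensators of $S_\lambda(s)$ and of $\sum_{T_k\le s}\log W_\lambda(T_k,v_k)$ are respectively
$$\nabla\Lambda(p(\lambda))\ell(s)+O(s^\kappa)\quad\text{and}\quad H(p(\lambda))\ell(s)+O(s^\kappa).$$
By Fubini's theorem, for almost every $x$ this holds for almost every $\lambda\in J$. Fix such an $x$. The remaining probabilities are conditional on it.

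By (9), $\int_{[0,s]\times\mathbb R^n}|v|^2W_\lambda\,d\nu\le K(1+s)$, so (M) applies to both compensated sums. Thus for almost every $\lambda$, $Q_\lambda$-almost surely,
$$\lambda\in\mathcal S\qquad\text{and}\qquad\log Z_s(\lambda)\le\chi s^\beta+o(s^\beta).$$
Here we used $\kappa<\beta$.

*Step 2: truncated measures.* Choose $\chi<\chi_1<\sigma_1<\sigma_0<c\lambda_-^\beta$ and $0<\alpha<1-\chi_1/\sigma_1$. Let $\mathcal K_N$ be the set of $\lambda\in J$ such that
$$|S_\lambda(s)-\nabla\Lambda(p(\lambda))\ell(s)|\le As^\kappa,\qquad Z_s(\lambda)\le Ae^{\chi_1s^\beta}\qquad(1\le s\le N).$$
These sets are compact and decreasing, and their intersection lies in $\mathcal S$. Put $\mu_N(d\lambda)=\mathbf 1_{\mathcal K_N}(\lambda)Z_N(\lambda)\,d\lambda$. By Step 1 we can fix $A$ so large that, for all $N$,
$$E\mu_N(J)=\int_JQ_\lambda\{\lambda\in\mathcal K_N\}\,d\lambda\ge|J|/2.$$

*Step 3: the two-point estimate.* For $\lambda\ne\lambda'$, let $s_0\ge1$ be the least number with $e^{\sigma_1s_0^\beta}\ge|\lambda-\lambda'|^{-1}$. For $N\ge s_0$, bound $Z_{s_0}(\lambda)$ by the definition of $\mathcal K_N$. Independence of the Poisson process before and after $s_0$, and $EZ_{s_0}(\lambda')=1$, give
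$$E\big[\mathbf 1_{\mathcal K_N}(\lambda)Z_N(\lambda)Z_N(\lambda')\big]\le Ae^{\chi_1s_0^\beta}\exp\Big(\int_{(s_0,N]\times\mathbb R^n}(W_\lambda-1)(W_{\lambda'}-1)\,d\nu\Big).$$
By (7), (10) and A3, the last integral is at most
$$K\sum_{j\ge\lfloor s_0\rfloor}j\,|\lambda-\lambda'|^{-1/2}e^{-\sigma_0j^\beta/2}\le K\sum_{j\ge1}j\,e^{(\sigma_1(j+1)^\beta-\sigma_0j^\beta)/2}<\infty.$$
For $N<s_0$ the expectation is at most $Ae^{\chi_1N^\beta}$. In both cases it is at most $K|\lambda-\lambda'|^{-\chi_1/\sigma_1}$. Consequently
$$\sup_NE\iint|\lambda-\lambda'|^{-\alpha}\mu_N(d\lambda)\mu_N(d\lambda')<\infty,\qquad\sup_NE\mu_N(J)^2<\infty.$$

*Step 4: passage to the limit.* By the Paley–Zygmund and Markov inequalities, there is a constant $K$ such that the event
$$\{\mu_N(J)\ge|J|/4\ \text{ and the }\alpha\text{-energy of }\mu_N\text{ is at most }K\}$$
has probability bounded away from zero. With positive probability it occurs for infinitely many $N$. A weak limit along those $N$ is a nonzero measure of finite $\alpha$-energy on $\bigcap_N\mathcal K_N$. Frostman's energy criterion then gives $\dim\mathcal S\ge\alpha$.

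The set $\mathcal S$ is a countable union of random compact sets, so its dimension is measurable. Removing the impulses before any fixed time does not change $\mathcal S$. By Kolmogorov's zero–one law, $\dim\mathcal S\ge\alpha$ almost surely. Finally let $\alpha$ increase to $1-\chi/(c\lambda_-^\beta)$, adjusting $\chi_1,\sigma_1,\sigma_0$. ∎

**Proof of Theorem 1.** Write
$$S_\lambda(s)=\int_0^sg(\lambda r)b_1(x(r))\,dr+M_\lambda(s),$$
where $M_\lambda$ is the compensated sum. By Lemma 1 and the balance condition, the integral is almost surely $O(s^\kappa)$ for all $\lambda$.

(a) For fixed $\lambda$, (M) gives $M_\lambda(s)=O(s^\kappa)$. Apply Lemma 2 with $y=0$, and then Fubini's theorem.

(b) If $\bar\Gamma=0$, then by A1 the expected total number of impulses is finite. Every $S_\lambda$ is bounded, and Lemma 2 applies.

Now let $\log(1+V(t))=o(t^\gamma)$, and fix $J$ and $\delta>0$. Split $M_\lambda=M'_\lambda+M''_\lambda$ according to whether $|v|\le R$ or $|v|>R$. By (3) with $\psi(v)=|v|\mathbf 1_{|v|>R}$ and by A3, the increments of $M''_\lambda$ within $[s,s+s^\gamma]$ are at most $Ks^\gamma/R+O(s^\kappa)$, uniformly in $\lambda$. Fix $R$ with $K/R<\delta$.

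For an integer $N$, take a net $\{\lambda_i\}\subset J$ of mesh
$$\rho=\frac1{4N\big(1+V(4N(\lambda_++1))\big)}.$$
It has $e^{o(N^\gamma)}$ points. Put
$$\omega_i(s)=\min\{g_+,\ V(\lambda_is+4N\rho)-V(\lambda_is)\}.$$
For $s\le4N$ and $\lambda_i\le\lambda\le\lambda_i+\rho$ we have $|g(\lambda s)-g(\lambda_is)|\le\omega_i(s)$. Since $V$ is nondecreasing,
$$\int_0^{4N}\omega_i(s)\,ds\le\frac{4N\rho}{\lambda_i}V(4N(\lambda_i+\rho))\le\frac1{\lambda_-}.$$
The exponential formula for Poisson processes gives $E\exp\big(\sum_{T_k\le4N}\omega_i(T_k)\big)\le K$. Hence
$$P\Big\{R\sum_{T_k\le4N}\omega_i(T_k)>\delta N^\gamma\Big\}\le Ke^{-N^\gamma/K}.$$
Bernstein's maximal inequality for martingales with bounded jumps gives
$$P\Big\{\sup_{N\le s\le N+3N^\gamma}|M'_{\lambda_i}(s)-M'_{\lambda_i}(N)|>\delta N^\gamma\Big\}\le Ke^{-N^\gamma/K}.$$

Both bounds are summable over $i$ and $N$, so almost surely neither event occurs for large $N$. For such $N$, all $s\le4N$ and all $\lambda\in[\lambda_i,\lambda_i+\rho]$,
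$$|M'_\lambda(s)-M'_{\lambda_i}(s)|\le\delta N^\gamma+K.$$
Thus, for large $s$ and all $\lambda\in J$, the increments of $M_\lambda$ within $[s,s+s^\gamma]$ are at most $6\delta s^\gamma$. Taking countably many $\delta$ and $J$, we see that almost surely every $S_\lambda$ is negligible. Lemma 2 completes the proof of (b).

(c) The same argument with windows $[s,2s]$ shows that almost surely $S_\lambda(s)=o(s)$ for all $\lambda$. If $\varepsilon\in E_y$, then $Y(t)=o(t)$ by Lemma 2. Hence $\widehat C(y)=0$, and $y=0$ by A4. ∎

**Proof of Theorem 2.** Let $N_j=4^j$, $m_j=\lfloor N_j^\gamma\rfloor$ and $B=\bigcup_{j\ge1}[N_j,N_j+m_j)$. Then $\ell(s)\le2s^\gamma$. Consider the continuous functions
$$D_j(\lambda)=m_j^{-1}\big[2S_\lambda(N_j+m_j)-S_\lambda(N_j)-S_\lambda(N_j+2m_j)\big].$$
If $\varepsilon$ belongs to some $E_y$, then $D_j(\lambda)\to0$ by (8).

Fix $\lambda_0>0$. Choose a constant vector $p$ that is not orthogonal to the support of $\bar\Gamma$ and satisfies $2H(p)<c\lambda_0^\beta$. Since $r\mapsto\Lambda(rp)$ is strictly convex, $\nabla\Lambda(p)\ne0$. On the set $\mathcal S$ of Lemma 4 we have $D_j\to\nabla\Lambda(p)$. Therefore the $G_\delta$ set
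$$\{\lambda>\lambda_0:\ |D_j(\lambda)|>|\nabla\Lambda(p)|/2\ \text{ for infinitely many }j\}$$
almost surely meets every rational interval in $(\lambda_0,\infty)$ in a set of dimension at least $1-2H(p)/(c\lambda_0^\beta)>0$. In particular it is dense there. Its points correspond to values $\varepsilon\in E_*$. Let $p\to0$ and then $\lambda_0\to0$ along sequences. ∎

**Proof of the Corollary.** Choose an element $g_0$ of the space that is a constant multiple of (2) with $\beta=2$. In the preceding proof we then have $\chi=0$, so one $p$ serves for all intervals. Hence there is $\delta>0$ such that almost surely the set
$$\{\lambda:\ |D_j(\lambda)|>\delta\text{ for infinitely many }j\}\tag{12}$$
is dense. The same is true for every $g$ that equals $g_0$ for large $t$, and these $g$ are dense in the space.

For a rational interval $J$ and an integer $m$, let $P_{J,m}(g)$ be the probability that $|D_j(\lambda)|>\delta$ for some $j\ge m$ and $\lambda\in J$. By Fatou's lemma it is lower semicontinuous in $g$. So $\{P_{J,m}=1\}$ is a dense $G_\delta$ set. For $g$ in all these sets, (12) is almost surely residual. By Lemma 2, none of its points corresponds to a value in $E_0$. ∎

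**Proof of Theorem 3.** The Hessian of $\Lambda$ is now positive definite. Thus $I$ is convex, nonnegative and finite near $0$, with $I(0)=0$. At each interior point $z$ of $\{I<\infty\}$, the equation $\nabla\Lambda(p)=z$ has a unique solution. This solution is continuous in $z$ and satisfies $H(p)=I(z)$.

*Lower bound.* Let $\varepsilon_1\in U$ and $d(\varepsilon_1)>0$. For $\varepsilon<\varepsilon_1$, convexity shows that $z(\varepsilon)$ is an interior point of $\{I<\infty\}$ and that $I(z(\varepsilon))\le I(z(\varepsilon_1))$. Take $J$ just to the left of $\varepsilon_1^4$, take $B=[1,\infty)$, and define $p(\lambda)$ by $\nabla\Lambda(p(\lambda))=z(\lambda^{1/4})$.

Then $\chi\le I(z(\varepsilon_1))$ if $\beta=1$, and $\chi=0$ if $\beta>1$. Every $\lambda\in\mathcal S$ satisfies (8), so $\lambda^{1/4}\in E_y$. Lemma 4, with $\lambda_-\uparrow\varepsilon_1^4$, gives $\dim(E_y\cap U)\ge d(\varepsilon_1)$ almost surely. Countably many $\varepsilon_1$ suffice to reach the supremum.

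*Upper bound for $\beta=1$.* Take a constant $p\in\mathbb Q^n$, a rational interval $J$, and $B=[1,\infty)$. By (3), (9) and (11),
$$\log Z_N(\lambda)=\langle p,S_\lambda(N)\rangle-N\Lambda(p)+o(N),$$
uniformly on $J$. Since $E\int_JZ_N\,d\lambda=|J|$, almost surely $\int_JZ_N\,d\lambda\le N^2$ for large integers $N$. Therefore
$$\int_Je^{\langle p,S_\lambda(N)\rangle}d\lambda\le e^{N\Lambda(p)+o(N)}.\tag{13}$$

By (3), the Lipschitz constant of $\lambda\mapsto S_\lambda(N)$ on $J$ is $O(N^2e^{c\lambda_+N})$. Divide $J$ into $\lceil N^2e^{c\lambda_+N}\rceil$ equal intervals, on each of which $S_\lambda(N)$ varies by $O(1)$. For any real $\iota$, (13) shows that at most $e^{(c\lambda_+-\iota)N+o(N)}$ of them contain a point where
$$\langle p,S_\lambda(N)\rangle\ge N(\Lambda(p)+\iota).\tag{14}$$
So the set of $\lambda\in J$ satisfying (14) infinitely often is empty if $\iota>c\lambda_+$. Otherwise its dimension is at most $1-\iota/(c\lambda_+)$.

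Given $\varepsilon_1\in U$ and $\iota<I(z(\varepsilon_1))$, choose a rational $p$ such that $\langle p,z(\varepsilon)\rangle-\Lambda(p)>\iota$ for all $\varepsilon$ near $\varepsilon_1$. If such an $\varepsilon$ lies in $E_y$, then $S_\lambda(N)/N\to z(\varepsilon)$ by (8), so (14) holds for all large $N$.

Hence, for each $\alpha>d(\varepsilon_1)$, the point $\varepsilon_1$ has a neighbourhood in which $E_y$ has dimension at most $\alpha$ if $\alpha\ge0$, and is empty if $\alpha<0$. A countable subcover of $U$ gives both the upper bound and the assertion of emptiness.

*The case $\beta>1$.* Only emptiness remains to be proved. Put
$$\Lambda_\infty(p)=\int\max_\theta\big(\langle p,v\rangle h(\theta)\big)\,\bar\Gamma(dv).$$
If $\varepsilon\in E_y\cap U$, then (3) and (8) give $\langle p,z(\varepsilon)\rangle\le\Lambda_\infty(p)$ for all rational $p$, and hence for all $p$. As $r\to\infty$, $\Lambda(rp)/r$ increases to $\Lambda_\infty(p)$. On the unit sphere the limit is continuous and positive, and the convergence is uniform by Dini's theorem.

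It follows that $\rho\Lambda_\infty-\Lambda$ is bounded above for each $\rho\in(0,1)$, so $I(z(\rho\varepsilon))<\infty$. For $\rho$ close to $1$ we have $\rho\varepsilon\in U$ and $d(\rho\varepsilon)=1$. Thus $E_y\cap U$ is empty if $d<0$ on $U$. ∎

**Conclusions.** Under A1–A5, the procedure converges for each fixed $\varepsilon$, but convergence for all $\varepsilon$ at once depends on the oscillation of the gain. Switching alone never creates exceptional values. With nondegenerate impulses and the gains (2), exceptional values appear exactly when $\beta\ge\gamma$. If all points are stable, false limits appear exactly when $\beta\ge1$. In these regimes no restriction $\varepsilon<\varepsilon_0$ removes them. We have not treated gains that are not comparable to a power of $t$, nor decided whether $E_y\cap U$ is empty in the borderline case $\max_Ud=0$.

**References:**

1. Robbins H., Monro S. A stochastic approximation method // Ann. Math. Statist. — 1951. — Vol. 22. — P. 400–407.
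2. Chabanyuk Ya. M., Semenyuk S. A. Stochastic approximation procedure with impulsive Markov perturbations. — 2011.
3. Lauand C. K., Meyn S. Revisiting step-size assumptions in stochastic approximation. — arXiv:2405.17834.
4. Liu X., Xie Z., Zhang S. Almost sure convergence rates of stochastic approximation and reinforcement learning via a Poisson–Moreau drift. — arXiv:2605.07104.
5. Nguyen H. H., Nguyen Q., Nguyen A. D., Maguluri S. T. Almost sure convergence of nonlinear stochastic approximation: an interplay of noise and step size. — arXiv:2602.10580.
6. Kushner H. J., Clark D. S. Stochastic Approximation Methods for Constrained and Unconstrained Systems. — New York : Springer, 1978.
7. Li G. Almost sure convergence of stochastic approximation procedures // Statistica Sinica. — 1994. — Vol. 4. — P. 361–372.
8. Wang I.-J., Chong E. K. P., Kulkarni S. R. Equivalent necessary and sufficient conditions on noise sequences for stochastic approximation algorithms // Adv. Appl. Probab. — 1996. — Vol. 28. — P. 784–801.
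9. Wiener N., Wintner A. Harmonic analysis and ergodic theory // Amer. J. Math. — 1941. — Vol. 63. — P. 415–426.
10. Orey S., Taylor S. J. How often on a Brownian path does the law of iterated logarithm fail? // Proc. London Math. Soc. — 1974. — Vol. 28. — P. 174–192.
11. Benjamini I., Häggström O., Peres Y., Steif J. E. Which properties of a random sequence are dynamically sensitive? // Ann. Probab. — 2003. — Vol. 31. — P. 1–34.
12. Eggleston H. G. The fractional dimension of a set defined by decimal properties // Quart. J. Math. — 1949. — Vol. 20. — P. 31–36.
13. Barral J., Coppens M.-O., Mandelbrot B. B. Multiperiodic multifractal martingale measures // J. Math. Pures Appl. — 2003. — Vol. 82. — P. 1555–1589.
14. Bugeaud Y., Liao L., Rams M. Metrical results on the distribution of fractional parts of powers of real numbers // Proc. Edinburgh Math. Soc. — 2019. — Vol. 62. — P. 505–521.
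15. Kahane J.-P. Positive martingales and random measures // Chinese Ann. Math. Ser. B. — 1987. — Vol. 8. — P. 1–12.
16. Berestycki N. An elementary approach to Gaussian multiplicative chaos // Electron. Commun. Probab. — 2017. — Vol. 22, № 27.
17. Stein E. M. Harmonic Analysis. — Princeton : Princeton University Press, 1993.

За умов A1–A5 досліджено збіжність процедури стохастичної апроксимації на одній реалізації шуму одночасно для всіх значень малого параметра. Знайдено точний порядок зростання варіації керуючої функції, за якого можуть з'явитися виняткові значення. Для явного класу осцилюючих керуючих функцій і невироджених імпульсів обчислено розмірність Гаусдорфа множини параметрів, що ведуть до заданої стійкої точки.

**Ключові слова:** *стохастична апроксимація, марковські перемикання, імпульсне збурення, виняткова множина, розмірність Гаусдорфа.*
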